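# Quadratic Convergence with Every Oracle Call Counted: Projection-Free Newton Methods over Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a linear minimization oracle (LMO) are needed to minimize a convex function over a compact convex set. Second-order Frank–Wolfe methods reach accuracy $\epsilon$ in $O(\log\log\epsilon^{-1})$ outer iterations, but their LMO bounds are of order $\log\epsilon^{-1}$ at best. We close this gap for every set that is a projection of the solution set of $s$ quadratic inequalities in $s$ variables, with unknown real coefficients. Over such a set, any $K$ convex quadratic subproblems can be solved to relative accuracy $\epsilon$ with $\mathrm{poly}(s)\,(K+\log\log\epsilon^{-1})$ expected LMO calls. This worst-case bound involves no condition number, neighborhood of the solution or complementarity assumption. Consequently, a damped Newton method converges globally linearly and locally quadratically at an amortized cost of $\mathrm{poly}(s)$ LMO calls per step. Over polytopes, $\mathrm{poly}(s)$ calls compute an exact projection. Beyond polytopes, $\Omega((s/\log s)\log\log\epsilon^{-1})$ calls are necessary. The bounds count exact oracle calls and do not limit the computation between them.

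## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X} f(x), \tag{1}$$
where $f$ is convex and twice continuously differentiable, and $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex. The set is visible only through an LMO, which maps $c$ to some minimizer of $\langle c,\cdot\rangle$ over $\mathcal X$.

Most feasible sets in applications have short algebraic descriptions. For $s\ge n$, let $\mathcal S(s)$ be the class of nonempty compact convex sets of the form
$$\mathcal X=\{x\in\mathbb R^n \mid \exists w\in\mathbb R^{s-n}:\ p_i(x,w)\le0,\ i=1,\dots,s\}, \tag{2}$$
where the $p_i$ are real polynomials of degree at most two, not necessarily convex. With $s$ polynomial in the natural problem size, this class contains polytopes with few facets, compact spectrahedra, nuclear-norm balls, and their affine images. By Carathéodory's theorem, it also contains convex hulls of bounded mixed-binary quadratic sets.

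A method is told $s$, but not the polynomials. As in information-based complexity (Nemirovski and Yudin, 1983), oracle answers are exact and only oracle calls are charged.

**Related Work.** The Frank–Wolfe (FW) method (Frank and Wolfe, 1956) uses $O(\epsilon^{-1})$ LMO calls, which is optimal when the dimension may grow with $\epsilon^{-1}$ (Jaggi, 2013). Conditional gradient sliding (Lan and Zhou, 2016) saves gradients while keeping this LMO bound. Liu et al. (2022) and Carderera and Pokutta (2020) use FW to solve Newton subproblems. Takahashi and Takeda (2026) damp these subproblems and obtain global linear and local quadratic convergence of the outer iterations over any compact convex set.

At high accuracy, the best general LMO bounds come from cutting planes and have the form $\mathrm{poly}(n)\log\epsilon^{-1}$ (Grötschel et al., 1988; Lee et al., 2015; arXiv:2612.41315). Appendix A discusses further work.

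**Limitations of Existing Methods.** The quadratic rate of a Newton FW method is lost once its inner iterations are counted. For Lipschitz Hessians, Takahashi and Takeda bound the local phase by $O(\epsilon^{-4})$ LMO calls over general sets and by $O(\log\epsilon^{-1})$ calls over polytopes. An inner solver that converges only linearly spends order $\log\epsilon^{-1}$ calls on the last Newton step alone.

An asymptotic superlinear rate for a fixed subproblem would not by itself repair this. The subproblem changes at every step and may be arbitrarily close to degenerate, so the inner bound must be uniform. This leads to our question:

> *Can a projection-free Newton method keep its quadratic rate when every LMO call is counted?*

**Contributions.** The answer is yes on $\mathcal S(s)$, with polynomial dependence on $s$.

- **Uniform inner complexity.** Any $K$ convex quadratic subproblems cost $\mathrm{poly}(s)(K+\log\log\epsilon^{-1})$ LMO calls, whatever the coefficients of the set and of the quadratics (Theorem 6). The main tool is a counting theorem for convex bodies whose boundary lies mostly on one algebraic hypersurface (Theorem 3).
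- **Exact projection onto polytopes.** For polytopes, $\mathrm{poly}(s)$ calls suffice, with no dependence on accuracy, encoding length or pyramidal width (Theorem 7).
- **Convergence guarantees.** Under Hölder continuity of the Hessian, a damped Newton method needs $\mathrm{poly}(s)$ LMO calls per step on average (Theorem 8).
- **Lower bound.** Beyond polytopes, the factor $\log\log\epsilon^{-1}$ is unavoidable, and it must be multiplied by a nearly linear function of $s$ (Theorem 9).

**Table 1.** Total LMO calls as $\epsilon\to0$, for strongly convex $f$ with Lipschitz Hessian. Rows 2–4 are local bounds.

| Method | $\mathcal X$ | LMO calls |
|---|---|---|
| FW, conditional gradient sliding | convex | $O(\epsilon^{-1})$ |
| Carderera and Pokutta | polytope, strict complementarity | $O(\log\epsilon^{-1}\log\log\epsilon^{-1})$ |
| Takahashi and Takeda | convex | $O(\epsilon^{-4})$ |
| Takahashi and Takeda, away steps | polytope | $O(\log\epsilon^{-1})$ |
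| Cutting planes | convex | $\mathrm{poly}(n)\log\epsilon^{-1}$ |
| **Algorithm 1** | $\mathcal S(s)$ | $\mathrm{poly}(s)\log\log\epsilon^{-1}$ |
| **Lower bound** | $\mathcal S(s)$ | $\Omega((s/\log s)\log\log\epsilon^{-1})$ |

**Notation.** The unit balls of the Euclidean, $\ell_1$ and $\ell_\infty$ norms are $B$, $B_1$ and $B_\infty$, and $\omega_d$ is the volume of $B\subset\mathbb R^d$. The support function of $Y$ is $\sigma_Y$. We write $\|u\|_x^2=\langle\nabla^2f(x)u,u\rangle$. Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute, and relative accuracies lie in $(0,1/100]$. An *$\epsilon$-solution* for a convex quadratic $Q$ is a point $x\in\mathcal X$ with
$$Q(x)-\min_{\mathcal X}Q\le\epsilon\,\big(\max_{\mathcal X}Q-\min_{\mathcal X}Q\big).$$

## 2 Proposed Method: Damped Newton with a Learning Inner Loop

**Outer Loop.** We use the damped model of Takahashi and Takeda (2026),
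$$\Psi_\alpha(u;x)=f(x)+\langle\nabla f(x),u-x\rangle+\tfrac1{2\alpha}\|u-x\|_x^2 .$$

> **Algorithm 1.** Input: $x_0\in\mathcal X$, $\kappa\ge1$, inner accuracy $\epsilon_1$. For $k=0,1,\dots$:
> 1. Compute $\epsilon_1$-solutions for $\Psi_{1/\kappa}(\cdot;x_k)$ and $\Psi_1(\cdot;x_k)$ by Proposition 1 and Algorithm 2.
> 2. Let $x_{k+1}$ be the point with the least value of $f$ among these two and $x_k$.

**Dual Form of a Subproblem.** The next proposition is proved in Appendix B.1.

**Proposition 1.** *After $2n$ LMO calls, we can choose coordinates on the affine hull of $\mathcal X\in\mathcal S(s)$ in which $B\subset\mathcal X\subset2^{O(n)}B$ and still $\mathcal X\in\mathcal S(s)$. Given a nonconstant convex quadratic $Q$ in these coordinates and $\epsilon$, we can then construct, without further calls,*

- *an invertible affine image $Y\subset B$ of $\mathcal X$, and*
- *a number $\epsilon'\le\epsilon$ with $\log(1/\epsilon')=O(n+\log\epsilon^{-1})$,*

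*such that every $\epsilon'$-minimizer of $\phi(y)=\sigma_Y(y)+\frac12\|y\|^2$ yields an $\epsilon$-solution for $Q$.*

From now on, $n\ge1$ is the dimension of $\mathcal X$ and $d=n+1$. One LMO call gives the value and a subgradient of $\phi$. Moreover,
$$\tfrac12\|y\|^2-\|y\|-1\le\phi(y)\le\|y\|^2+\|y\|. \tag{3}$$

**Guessing the Graph.** The method keeps a polynomial $P(z,y)$, called the *guess*, whose zero set is meant to contain the graph of $\phi$. A *surprise* is a queried point $y$ with $P(\phi(y),y)\ne0$. The guess may have exponential degree, but only polynomially many corrections are possible. The proof is in Appendix B.2.

**Lemma 2.** *There are $\Lambda=2^{\mathrm{poly}(s)}\ge d$ and a rule that supplies a guess for each subproblem and updates it when handed a surprise, such that:*

1. *$P\neq0$ and $\deg P\le\Lambda$;*
2. *on every line in $\mathbb R^n$, the set $\{y\mid P(\phi(y),y)=0\}$ has at most $\Lambda$ boundary points relative to that line;*
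3. *there are at most $N=s\binom{s+2}2$ updates over all subproblems together.*

**Caps Explained by the Guess.** We write points of $\mathbb R^d$ as $(z,y)$, with the height $z$ first. The *cap* at a level $c>\min\phi$ is
$$C(c)=\{(z,y)\mid\phi(y)\le z\le c\}.$$
By (3), $[2,4]\times B\subset C(4)\subset[-\frac32,4]\times5B$.

The *lid* of a convex body $C\subset\mathbb R^d$ is its face of maximal height. Draw $o$ and $p$ independently and uniformly from $C$, and follow the ray from $o$ through $p$ to its exit point. Set
$$\rho=2(d+1),\qquad \tau=1/(16d\rho^3).$$
We call $C$ *quiet* if the exit point lies on the lid or on $\{P=0\}$ with probability at least $1-\tau$. The following theorem, proved in Appendix B.3, says that quiet bodies of a given volume have few possible positions and shapes.

**Theorem 3 (Few quiet bodies).** *Let $P\ne0$ have degree at most $\Lambda$, where $\Lambda\ge d$, and let $v>0$ and $\gamma\ge2$. There is a list of at most $\Lambda^{O(d^2)}d^{O(d^3)}\log\gamma$ ellipsoids, depending only on $P$, $v$ and $\gamma$, with the following property. Every quiet convex body $C$ with $v\le\operatorname{vol}C\le\gamma v$ lies in a listed ellipsoid of volume at most $(2\rho)^d\operatorname{vol}C$.*

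The length of the list depends neither on $v$ nor on how thin the bodies are. The method can therefore jump directly to a tiny cap.

**Inner Loop.** A *frame* is a map $T(x)=Ax+b$ on $\mathbb R^d$ with $A$ lower triangular and with positive diagonal. Put $\det T=\det A$, and let $c(T)=b_1+A_{11}$ be the maximal height in $T(B_1)$. Set $R=(2d)^{2d}$ and $v_j=R^{-j}$. A *$j$-certificate* is a frame with
$$\det T=v_j,\qquad c(T)\le4,\qquad T(B_1)\subset C(c(T))\subset T(2RB_\infty). \tag{4}$$
We call $C(c(T))$ its cap. The map $x\mapsto x+3e_1$ is a $0$-certificate.

Let $J=O(d+\log(1/\epsilon'))$ be the least integer such that
$$(4R)^dv_J\le(\epsilon'/6)^d\,2^d/d!. \tag{5}$$
The two subroutines below are constructed in Appendices B.4 and B.5.

**Lemma 4.** *For $j\ge1$, a deterministic procedure $\mathrm{Locate}(j)$ makes $\mathrm{poly}(d,\log\Lambda)$ calls and either returns a $j$-certificate or fails. It does not fail if some $(j-1)$-certificate has a quiet cap.*

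**Lemma 5.** *Given a $(j-1)$-certificate with $j\le J$ whose cap is not quiet, a randomized procedure $\mathrm{Probe}$ finds a surprise with $\mathrm{poly}(d,\log\Lambda)\log\log(1/\epsilon')$ expected calls.*

> **Algorithm 2.** Input: $\phi$, $\epsilon'$ and the current guess. Repeat:
> 1. If $\mathrm{Locate}(J)$ returns $T$, output the $y$-part of $T(0)$.
> 2. Otherwise, bisect on $\{0,\dots,J\}$, keeping a certificate at the lower index and a failure of Locate at the upper index, until the indices are adjacent.
> 3. Run Probe on the certificate at the lower index, and update the guess.

Step 2 does not require the success of Locate to be monotone in $j$.

## 3 Convergence Analysis

### 3.1 Inner Complexity

The proofs for this subsection are in Appendices C.1 and C.2.

**Theorem 6 (Uniform inner complexity).** *Let $\mathcal X\in\mathcal S(s)$, and let $Q_1,\dots,Q_K$ be convex quadratics, each of which may depend on the earlier outputs. Proposition 1 and Algorithm 2 return an $\epsilon$-solution for each of them. The outputs are always correct, and the expected total number of LMO calls is at most*
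$$\mathrm{poly}(s)\,\big(K+\log\log\epsilon^{-1}\big).$$

For polytopes, the dependence on $\epsilon$ disappears.

**Theorem 7 (Exact projection onto polytopes).** *Let $\mathcal X\in\mathcal S(s)$ be a polytope whose LMO returns vertices. A deterministic method finds the exact minimizer over $\mathcal X$ of any strictly convex quadratic with $\mathrm{poly}(s)$ LMO calls.*

In particular, $\mathrm{poly}(m,n)$ calls suffice for a polytope in $\mathbb R^n$ defined by $m$ unknown real inequalities.

### 3.2 Global and Local Convergence

We use the assumption of Takahashi and Takeda (2026) for second derivatives. Their assumption for third derivatives implies it with $\nu=1$ and some $L$.

**Assumption 1.** The Hessian is positive definite on $\mathcal X$. For some $L>0$ and $\nu\in(0,1]$,
$$|\langle(\nabla^2f(y)-\nabla^2f(x))u,u\rangle|\le L\|y-x\|_x^\nu\|u\|_x^2\qquad(x,y\in\mathcal X,\ u\in\mathbb R^n).$$

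Let $D\ge\sup_{x,y\in\mathcal X}\|x-y\|_x$ and $h_k=f(x_k)-\min_{\mathcal X}f$. Define
$$\kappa=1+LD^\nu,\qquad W=\max_{u,v\in\mathcal X}\langle\nabla f(x_0),u-v\rangle+3\kappa D^2,\qquad \bar h=\min\{W,(9\kappa^3L^2)^{-1/\nu}\}.$$
Given $L$, $\nu$ and $D$, two LMO calls determine $W$. The next theorem is proved in Appendix C.3.

**Theorem 8 (Total LMO complexity).** *Let $\mathcal X\in\mathcal S(s)$, let Assumption 1 hold, and let $0<\epsilon\le W/100$. Run Algorithm 1 with $\epsilon_1=(\epsilon/(4\kappa^2W))^2$. Whenever $h_{k+1}>\epsilon$,*
$$h_{k+1}\le\min\Big\{1-\frac1{2\kappa^2},\ \Big(\frac{h_k}{\bar h}\Big)^{\nu}\Big\}\,h_k. \tag{6}$$
*Put $K=\kappa^2\log(2W/\bar h)+\nu^{-1}\log\log(W/\epsilon)$. The method reaches $h_k\le\epsilon$ with $O(K)$ evaluations of $f$, $\nabla f$ and $\nabla^2f$, and with $\mathrm{poly}(s)\,K$ expected LMO calls.*

For $\nu=1$, inequality (6) is Q-quadratic convergence down to the target accuracy.

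### 3.3 Lower Bound

Theorem 7 does not extend to curved sets. The proof is in Appendix C.4.

**Theorem 9.** *Let $k\ge1$ and $\epsilon\le\min\{k^{-4},10^{-48}\}$. There is a family of subsets of $\mathbb R^{2k}$ in $\mathcal S(O(k))$, each equipped with an LMO, with the following property. If a randomized method makes at most $t$ calls and, on each member, finds an $\epsilon$-solution for $\frac12\|x\|^2$ with probability at least $1/2$, then*
$$t=\Omega\Big(\frac{k}{\log(3k)}\log\log\epsilon^{-1}\Big).$$

By Markov's inequality, the same order bounds the expected cost of a method that is always correct. Hence, for every sufficiently large fixed $s$, the worst-case LMO complexity of projection onto sets in $\mathcal S(s)$ is $\Theta(\log\log\epsilon^{-1})$.

## 4 Conclusion and Future Work

**Conclusion.** Over sets with short algebraic descriptions, an LMO supplies enough information for Newton's method to run at its full rate. Polynomially many calls give a projection exactly over polytopes. Over curved sets, a further factor $\log\log\epsilon^{-1}$ is necessary and sufficient, and it is paid only once for a whole sequence of subproblems.

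**Future Work.** Our results concern oracle complexity. The method uses quantifier elimination and exponentially long lists, and we do not claim that it is practical. It remains open whether the same rate is possible with polynomial computation or with a finite-precision LMO. The optimal power of $s$ is also unknown.

## References

- A. Basu and T. Oertel (2017). Centerpoints: a link between optimization and convex geometry. *SIAM J. Optim.*
- S. Basu, R. Pollack and M.-F. Roy (2006). *Algorithms in Real Algebraic Geometry.* Springer.
- D. Bertsimas and S. Vempala (2004). Solving convex programs by random walks. *J. ACM.*
- U. Betke and M. Henk (1993). Approximating the volume of convex bodies. *Discrete Comput. Geom.*
- J. Bochnak, M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry.* Springer.
- A. Carderera and S. Pokutta (2020). Second-order conditional gradient sliding. arXiv:2002.08907.
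- V. Charisopoulos and D. Davis (2022). A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611.
- D. Dadush, L. Végh and G. Zambelli (2022). On finding exact solutions of linear programs in the oracle model. *SODA.*
- J. De Loera, J. Haddock and L. Rademacher (2020). The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. *SIAM J. Comput.*
- M. Frank and P. Wolfe (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.*
- B. Gebken and M. Ulbrich (2026). Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models. arXiv:2603.23236.
- D. Grigoriev (2000). Topological complexity of the range searching. *J. Complexity.*
- M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer.
- M. Jaggi (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML.*
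- R. Kannan, L. Lovász and M. Simonovits (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.*
- R. Kannan, L. Lovász and M. Simonovits (1997). Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures Algorithms.*
- P. Koiran (1999). The real dimension problem is $\mathrm{NP}_{\mathbb R}$-complete. *J. Complexity.*
- G. Lan and Y. Zhou (2016). Conditional gradient sliding for convex optimization. *SIAM J. Optim.*
- Y. T. Lee, A. Sidford and S. C. Wong (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS.*
- A. Lewis and C. Wylie (2019). A simple Newton method for local nonsmooth optimization. arXiv:1907.11742.
- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning.*
- D. Liu, V. Cevher and Q. Tran-Dinh (2022). A Newton Frank–Wolfe method for constrained self-concordant minimization. *J. Global Optim.*
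- *Logarithmic Oracle Complexity for Convex Minimization with Linear Oracles.* arXiv:2612.41315.
- F. Meyer auf der Heide (1984). A polynomial linear search algorithm for the $n$-dimensional knapsack problem. *J. ACM.*
- R. Mifflin and C. Sagastizábal (2005). A VU-algorithm for convex minimization. *Math. Program.*
- J. Milnor (1964). On the Betti numbers of real varieties. *Proc. AMS.*
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- R. Rado (1946). A theorem on general measure. *J. London Math. Soc.*
- S. Takahashi and A. Takeda (2026). Beyond polytopes: damped Newton Frank–Wolfe methods over compact convex sets. arXiv:2609.34290.
- Y. Yomdin and G. Comte (2004). *Tame Geometry with Application in Smooth Analysis.* Springer.

## A Additional Related Work

**Superlinear Nonsmooth Methods.** By duality, our inner problem is a nonsmooth minimization problem. Mifflin and Sagastizábal (2005) obtain superlinear convergence when only serious steps are counted. Lewis and Wylie (2019) and Gebken and Ulbrich (2026) use higher derivatives, which an LMO does not provide. The closest result, by Charisopoulos and Davis (2022), gives a doubly logarithmic count of subgradient calls. It is local, requires sharp growth and the optimal value, and has constants that depend on the instance.

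**Exact Methods over Polytopes.** The exact oracle algorithms of Grötschel et al. (1988) and Dadush et al. (2022) depend on an encoding length or a condition number. Wolfe's minimum-norm-point method can take exponentially many steps (De Loera et al., 2020).

**Techniques.** Centerpoint cuts are classical; see Basu and Oertel (2017). Bertsimas and Vempala (2004) combine optimization with sampling from shrinking convex sets. Our initialization follows Betke and Henk (1993). Lemma 2 is a mistake-bound argument in the spirit of Littlestone (1988), and short formulas for real dimension appear in Koiran (1999). Polynomial query bounds with expensive intermediate computation are known for point location (Meyer auf der Heide, 1984; Grigoriev, 2000). Combining integral geometry with degree bounds, as in Theorem 3, is a standard idea of tame geometry (Yomdin and Comte, 2004).

## B Proofs of Section 2

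We use the following known facts.

- **(F1)** Consider a formula over the reals with $O(1)$ quantifier blocks, $k$ variables, and $m$ real polynomials of degree at most $e$. It is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are at most $(2me)^{\mathrm{poly}(k)}$ (Basu et al., 2006, Chapter 14).
- **(F2)** If a semialgebraic map on $A$ has fibers of dimension at least $k$ over a semialgebraic set of dimension $l$, then $\dim A\ge k+l$. A semialgebraic set has dimension at least $k$ if and only if some affine image of it in $\mathbb R^k$ contains $B$ (Bochnak et al., 1998).
- **(F3)** A real algebraic subset of $\mathbb R^k$ defined in degree at most $e$ has at most $(2e)^k$ connected components (Milnor, 1964).
- **(F4)** A nonempty finite set $A\subset\mathbb R^k$ has a *centerpoint* in $\operatorname{conv}A$: every closed halfspace containing it contains at least $|A|/(k+1)$ points of $A$ (Rado, 1946).
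- **(F5)** A convex body in $\mathbb R^d$ with centroid $0$ and covariance $I$ lies between $B$ and $(d+1)B$ (Kannan et al., 1995). By John's theorem, every convex body $C$ contains an ellipsoid of volume at least $d^{-d}\operatorname{vol}C$.
- **(F6)** Let a convex body with $B\subset C\subset rB$ be given by a separation oracle. One can sample within total variation distance $\delta$ of the uniform law on $C$ with $\mathrm{poly}(d,\log r,1/\delta)$ calls (Kannan et al., 1997). One can find a point of $C$ maximizing a unit linear form up to $\delta$ with $\mathrm{poly}(d,\log(r/\delta))$ calls, by the ellipsoid method (Grötschel et al., 1988).

### B.1 Proof of Proposition 1

For $i=1,\dots,n$, choose a unit vector $c_i$ orthogonal to $u_1,\dots,u_{i-1}$. Find a maximizer $v_i^+$ and a minimizer $v_i^-$ of $\langle c_i,\cdot\rangle$ over $\mathcal X$. If the two values agree, call $i$ *null* and set $u_i=c_i$. Otherwise, set $u_i=v_i^+-v_i^-$. The $u_i$ form a basis.

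Write a difference of two points of $\mathcal X$ as $\sum_jt_ju_j$. Pairing with $c_i$ gives $t_i=0$ for null $i$. For the other indices it gives $|t_i|\le1+\sum_{j>i}|t_j|$, so $|t_i|\le2^n$. Also, $\mathcal X$ contains the Minkowski average of the non-null segments $[v_i^-,v_i^+]$, which is a cube in these coordinates.

After translating and scaling, the non-null coordinates therefore give $B\subset\mathcal X\subset rB$ with $r=2^{O(n)}$. The null coordinates become auxiliary variables in (2). If all indices are null, then $\mathcal X$ is a known point.

Normalize $Q(x)=\langle g,x\rangle+\frac12\langle Hx,x\rangle$ so that $\|g\|+\|H\|_2=1$. Then $Q$ varies by at least $1/4$ on $B$ and is $r$-Lipschitz on $rB$. Put
$$\mu=\frac{\epsilon}{8r^2},\quad H_\mu=H+\mu I,\quad a=-H_\mu^{-1}g,\quad \beta=2(r+\mu^{-1}),\quad Y=\beta^{-1}H_\mu^{1/2}(\mathcal X-a)\subset B.$$
The function $\phi$ is $1$-strongly convex, and its minimizer is the negative of the minimum-norm point of $Y$.

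Let $\delta=\mu/2$ and $\epsilon'=\mu\delta^2/(2\beta^2)$. If $y$ is an $\epsilon'$-minimizer of $\phi$, then $\hat x=a-\beta H_\mu^{-1/2}y$ is within $\delta$ of the minimizer $x_\mu$ of $Q+\frac\mu2\|\cdot\|^2$ over $\mathcal X$. Since $\mathcal X+\delta B\subset(1+\delta)\mathcal X$, the point $x=\hat x/(1+\delta)$ is feasible. It satisfies $\|x-x_\mu\|\le2\delta r$, so
$$Q(x)-\min_{\mathcal X}Q\le\mu r^2/2+2\delta r^2\le\epsilon/4.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

Let $\theta\in\mathbb R^N$ collect the coefficients in (2), and let $\mathcal X_\theta$ be the set they describe. Let $\mathcal G(\theta,z,y)$ state that $z$ is the maximum of $\langle y,\cdot\rangle$ over $\mathcal X_\theta$. This is an $\exists\forall$ formula, and it holds for at most one $z$.

Let $V$ be the set of $\theta$ consistent with the values of $\sigma_{\mathcal X}$ recorded at past updates. It contains the true coefficients. Put $k=\dim V$ and
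$$Z=\big\{(z,y)\ \big|\ \dim\{\theta\in V\mid\mathcal G(\theta,z,y)\}\ge k\big\}.$$
Recording a pair outside $Z$ lowers $\dim V$, which can happen at most $N$ times. We will record only such pairs.

By (F2), each $y$ admits only finitely many $z$ with $(z,y)\in Z$. Hence $Z$ has empty interior. Also by (F2), membership in $Z$ means that there is an affine map $\Pi:\mathbb R^N\to\mathbb R^k$ such that every $u\in B$ equals $\Pi\theta$ for some $\theta\in V$ satisfying $\mathcal G(\theta,z,y)$. This is an $\exists\forall\exists\forall$ formula of size $\mathrm{poly}(s)$.

Apply (F1), and let $P_0$ be the product of the nonzero polynomials in the resulting formula. Its degree is at most $2^{\mathrm{poly}(s)}$. It vanishes on $Z$, because a point of $Z$ with $P_0\ne0$ would be an interior point.

In each subproblem, $\phi(y)=\sigma_{\mathcal X}(My)+q(y)$ with a known invertible matrix $M$ and a known quadratic $q$. Take $P(z,y)=P_0(z-q(y),My)$. This gives property 1. A surprise $y$ yields a pair $(\sigma_{\mathcal X}(My),My)\notin Z$, which we record. This gives property 3.

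Finally, apply (F1) to the condition $P(\phi(y),y)=0$ along a line, using the true $\theta$. The boundary points are roots of at most $2^{\mathrm{poly}(s)}$ nonzero univariate polynomials of degree at most $2^{\mathrm{poly}(s)}$. This gives property 2. ∎

### B.3 Proof of Theorem 3

**Step 1: normalization.** Let $G$ be the group of frames with determinant one. Its dimension is $m=d(d+3)/2-1$. Its Lie algebra consists of the vector fields $F(x)=Ax+b$ with $A$ lower triangular and $\operatorname{tr}A=0$. We use the norm $\|F\|^2=\|A\|_{\mathrm F}^2+\|b\|^2$.

By Cholesky factorization, each convex body $C$ has a $T_C\in G$ such that $\hat C=T_C(C)$ has centroid $0$ and covariance $\lambda^2I$ for some $\lambda>0$. By (F5), bodies with volume in $[v,\gamma v]$ have $\lambda$ in one of $O(\log(d\gamma))$ dyadic intervals. We treat each interval separately. After rescaling space, we may assume that $1\le\lambda\le2$, so that
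$$B\subset\hat C\subset\rho B.$$
The map $T_C$ sends the lid of $C$ to the lid of $\hat C$. Let $Z=\{P=0\}$ and $\Gamma_C=T_C(\partial C\cap Z)$. Write $\mathbf n(x)$ for the outer unit normal of $\hat C$ and $V=\operatorname{vol}\hat C$.

**Step 2: every field has flux through $\Gamma_C$.** We claim that, for quiet $C$ and every $F$ in the Lie algebra,
$$\int_{\Gamma_C}|\langle\mathbf n,F\rangle|\,dS\ge\frac{V}{8\rho^2}\|F\|. \tag{7}$$
On $\rho B$ we have $\|F(x)\|\le2\rho\|F\|$. Thus $q(x)=\langle x,F(x)\rangle$ satisfies $|q|\le2\rho^2\|F\|$ there. Since $\operatorname{div}F=0$, the divergence theorem gives
$$\int_{\partial\hat C}q\,\langle\mathbf n,F\rangle\,dS=\int_{\hat C}\langle\nabla q,F\rangle=V\big(\|b\|^2+\lambda^2\langle A+A^{\mathsf T},A\rangle\big)\ge V\|F\|^2.$$
The inequality uses triangularity: $\langle A^{\mathsf T},A\rangle=\sum_iA_{ii}^2\ge0$. Hence the integral of $|\langle\mathbf n,F\rangle|$ over $\partial\hat C$ is at least $V\|F\|/(2\rho^2)$.

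On the lid, $\langle\mathbf n,F\rangle=A_{11}x_1+b_1$ is constant. The total signed flux is zero, so the rest of the boundary carries at least half of the absolute flux. That is at least $V\|F\|/(4\rho^2)$.

Let $U$ be the part of $\partial\hat C$ outside both the lid and $\Gamma_C$. Given $o$, the random ray exits through $U$ with probability $\frac1{dV}\int_U\langle\mathbf n,x-o\rangle\,dS$. Average over $o$, and use $\mathbb Eo=0$ and $\langle\mathbf n,x\rangle\ge1$. Quietness then gives
$$\operatorname{area}(U)\le dV\tau=V/(16\rho^3).$$
Thus $U$ carries absolute flux at most $V\|F\|/(8\rho^2)$, which proves (7).

**Step 3: each quiet body has a large image.** Give $G$ the left-invariant Riemannian volume $\mu$ defined by the norm above. Let $\mathcal N=\{\exp F\mid\|F\|<1/10\}$. On this ball the exponential map is injective. Its left-trivialized differential $(1-e^{-\operatorname{ad}F})/\operatorname{ad}F$ is within $1/2$ of the identity, since $\|\operatorname{ad}F\|\le1/5$. Therefore $\mu(\mathcal N)\ge(20m)^{-m}$. Moreover, every map in $\mathcal N$ or $\mathcal N^{-1}\mathcal N$ sends $\rho B$ into $2\rho B$.

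Consider
$$\Phi_C:\mathcal N\times\Gamma_C^m\to(2\rho B)^m,\qquad(T,x_1,\dots,x_m)\mapsto(Tx_1,\dots,Tx_m).$$
The domain is rectifiable of dimension $m+m(d-1)=md$, the dimension of the target. Fix an orthonormal basis $F_1,\dots,F_m$ of the Lie algebra, and put
$$a(x)=\big(\langle\mathbf n(x),F_k(x)\rangle\big)_{k=1}^m.$$
At $T=\mathrm{id}$, the differential of $\Phi_C$ is $(F,\dot x)\mapsto(F(x_i)+\dot x_i)_i$, where each $\dot x_i$ is tangent to $\partial\hat C$. Its Jacobian is therefore $|\det(a(x_1),\dots,a(x_m))|$. The Jacobian is the same at every $T$, by left invariance and $\det T=1$.

This determinant is the product over $i$ of the distance from $a(x_i)$ to the span of its predecessors. That distance is at least $|\langle a(x_i),e\rangle|$ for any unit vector $e$ orthogonal to the span. Integrate over $x_m,\dots,x_1$ in turn, using (7) and $V\ge\omega_d$. The area formula gives
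$$\int\#\Phi_C^{-1}(u)\,du\ge(20m)^{-m}\Big(\frac{\omega_d}{8\rho^2}\Big)^m. \tag{8}$$

**Step 4: the images have bounded overlap.** Let $\bar G\subset\mathbb R^{m+1}$ consist of the lower triangular affine maps with determinant one and any diagonal signs. The set
$$\{(S,u)\in\bar G\times(\mathbb R^d)^m\mid P(Su_i)=0\text{ for all }i\}$$
is in semialgebraic bijection with $\bar G\times Z^m$, so its dimension is at most $md$. By (F2), its fiber over almost every $u$ is finite. By (F3), such a fiber has at most $(2\Lambda)^{m+1}$ points.

Let $C_1,\dots,C_M$ be quiet bodies for which the sets $\mathcal NT_{C_l}$ are pairwise disjoint. A preimage $(T,x)$ of $u$ under $\Phi_{C_l}$ gives the point $(TT_{C_l})^{-1}$ of the fiber. Distinct triples $(l,T,x)$ give distinct points. Summing (8) over $l$ yields
$$M(20m)^{-m}\Big(\frac{\omega_d}{8\rho^2}\Big)^m\le(2\Lambda)^{m+1}\big((2\rho)^d\omega_d\big)^m.$$
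Thus $M\le\Lambda^{O(d^2)}d^{O(d^3)}$.

Choose a maximal such family. For any quiet $C$, the set $\mathcal NT_C$ meets some $\mathcal NT_{C_l}$. Then $C$ lies in the ellipsoid $T_{C_l}^{-1}(2\rho B)$, whose volume is $(2\rho)^d\omega_d\le(2\rho)^d\operatorname{vol}C$. These ellipsoids form the list. ∎

### B.4 Proof of Lemma 4

Call a frame *feasible* if $T(B_1)$ lies in the epigraph of $\phi$. Querying the $2d$ vertices decides this. If $T$ is infeasible, a subgradient at a violating vertex gives a closed halfspace, in the entries of the frame, that contains $T$ and no feasible frame.

**The list.** Apply Theorem 3 with $v=v_j$ and $\gamma=(4R)^{d+1}$. Write each listed ellipsoid as $T_E(B)$ with $T_E$ a frame. Put $\zeta=\omega_d/((2\rho)^d\gamma)$.

List all frames $T_ET'$ with determinant at least $v_j$ and height at most $4$, where $T'$ is a frame whose entries are multiples of $\zeta/(2d)$ in $[-2,2]$. The length $M$ of this list is at most $2^{\mathrm{poly}(d,\log\Lambda)}$.

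**The search.** While the list is nonempty, test a centerpoint $T$ of it. This is a frame with $c(T)\le4$, and $\det T\ge v_j$ by log-concavity of the determinant on frames.

- If $T$ is infeasible, delete the halfspace described above.
- If $T$ is feasible, record it and delete all frames of height at least $c(T)$.

By (F4), there are $O(d^2\log(M+1))$ rounds. Fail if nothing was recorded. Otherwise, take the lowest recorded frame and scale its matrix down so that its determinant is $v_j$. The resulting frame $T$ is feasible and is no higher than any feasible frame in the original list.

**Verification.** By (F6), maximize each of $\pm x_i$ over $T^{-1}(C(c(T)))\cap2RB_\infty$ with error at most $1$. Fail if some value found exceeds $R$, and return $T$ otherwise. In the latter case, convexity shows that (4) holds.

**Success.** Suppose that a $(j-1)$-certificate has a quiet cap $C'$. By (4) and $R\ge(4d)^dd!$,
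$$(4d)^dv_j\le\operatorname{vol}C'\le\gamma v_j.$$
Let $C^\dagger\subset C'$ be the cap of volume $(4d)^dv_j$. By (F5) and $\omega_d\le2^d$, there is a frame $T^\dagger$ with $\det T^\dagger=v_j$ and $T^\dagger(2B)\subset C^\dagger$.

Take the ellipsoid $T_E(B)\supset C'$ from Theorem 3, and set $\tilde T=T_E^{-1}T^\dagger$. Then $\tilde T(2B)\subset B$ and $\det\tilde T\ge\zeta$. All singular values of the matrix of $\tilde T$ therefore lie in $[\zeta,1]$.

Round the entries of $\tilde T$ upward to the grid, obtaining $T'$. The determinant does not decrease. Each vertex of $\tilde T(B_1)$ moves by at most $\zeta$, so $T'(B_1)\subset\tilde T(2B)$. Thus the list contains a frame that maps $B_1$ into $C^\dagger$.

It follows that the search finds $T$ with $C(c(T))\subset C^\dagger$. The body $T^{-1}(C(c(T)))$ contains $B_1$ and has volume at most $(4d)^d$. For each of its points $x$, it contains the pyramid with apex $x$ and base $B_1\cap e_i^\perp$, of volume $|x_i|2^{d-1}/d!$. Hence $|x_i|\le R$, and verification succeeds. ∎

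### B.5 Proof of Lemma 5

We follow a random ray to the boundary of the cap. Ordinary bisection along the ray would cost order $\log(1/\epsilon')$ calls, so we first give a faster line search.

**Lemma 10.** *Let $w:[0,12]\to\mathbb R$ be convex and $400$-Lipschitz, with $w(0)<0\le w(12)$. Let $\Pi(t,h)\neq0$ be a known polynomial of degree at most $\Lambda$, and let $0<\xi\le1/100$. A randomized procedure makes $O(\log\Lambda+\log\log\xi^{-1})$ evaluations of $w$. With probability at least $1/2$, it evaluates a point $t$ such that $0\le w(t)\le\xi$ or $\Pi(t,w(t))\ne0$.*

*Proof.* Let $t^*$ be the unique root of $w$. Define a measure on $[0,12]$ by
$$\mathfrak m(I)=\int_\xi^{4800}\#\{t\in I\mid\Pi(t,h)=0\}\,\frac{dh}h.$$
The polynomial $\Pi(\cdot,h)$ vanishes identically for only finitely many $h$, so the total mass is at most $\Lambda\log(4800/\xi)$. Using quantiles, divide $[0,12]$ into $O(\Lambda\log\xi^{-1})$ intervals whose interiors have mass at most $1/4$.

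Bisect on their endpoints to find one such interval $[a,b]$ with $w(a)<0\le w(b)$. If $w(b)\le\xi$, stop. Otherwise $b-t^*>\xi/400$. Bisect on the $O(\log\xi^{-1})$ relevant values of $i$ to find $\ell=2^{-i}(b-a)$, with $i\ge1$, such that
$$w(b-2\ell)<0\le w(b-\ell).$$
Finally, evaluate $w$ at a uniform point of $I=(b-\ell,b)$.

On $I$, the function $w$ is increasing, and convexity gives $w'(t)\ge w(t)/(t-t^*)\ge w(t)/(2\ell)$. The failure set $E=\{t\in I\mid w(t)>\xi,\ \Pi(t,w(t))=0\}$ thus satisfies
$$\frac{|E|}{2\ell}\le\int_E\frac{w'}w\,dt=\int_{w(E)}\frac{dh}h\le\mathfrak m(I)\le\frac14.\qquad\blacksquare$$

*Proof of Lemma 5.* Let $C$ be the given cap, so $\operatorname{vol}C\ge v_J$. Set $\xi=\tau v_J/(4\cdot10^d\Lambda)$. One trial proceeds as follows.

Use (4) and (F6) to sample a pair $(o,p)$ within total variation distance $\tau/4$ of the uniform law on $C\times C$. Parametrize the ray from $o$ through $p$ at unit speed by $(z(t),y(t))$. Apply Lemma 10 to
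$$w(t)=\phi(y(t))-z(t),\qquad\Pi(t,h)=P(z(t)+h,y(t)).$$
Abandon the trial if the pair does not consist of distinct points of $C$, if $\Pi=0$, or if $w(0)<0\le w(12)$ fails. The Lipschitz hypothesis holds because $\|y(t)\|\le17$ and, by (3), $-\frac32\le\phi\le342$ on $18B$.

First suppose that the pair is exactly uniform. With probability greater than $\tau$, the ray exits through the graph of $\phi$ at a time $t^*$ with $\Pi(t^*,0)\ne0$. Since $C$ has diameter less than $12$, Lemma 10 then applies.

Suppose that it supplies a point $t$ with $0\le w(t)\le\xi$ that is not a surprise. Then, for some $t'\in(t^*,t]$, the point $y'=y(t')$ is one of the at most $\Lambda$ boundary points from Lemma 2 on the line through $y_o$ and $y_p$. Moreover,
$$\phi(y')-\xi\le z(t')\le\phi(y').$$
The point $p$ lies on the segment from $o$ to $(z(t'),y')$. Hence its height lies in one of at most $\Lambda$ intervals of length at most $\xi$, determined by $o$ and $y_p$. By Fubini's theorem and $y_p\in5B$, this event has probability at most
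$$10^d\Lambda\xi/v_J=\tau/4.$$

After accounting for the sampling error, a trial finds a surprise with probability at least $\frac12(\tau-\tau/4-\tau/4)=\tau/4$. Probe repeats independent trials until one succeeds. Each costs $\mathrm{poly}(d)+O(\log\Lambda+\log\log\xi^{-1})$ calls, which gives the stated bound. ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 6

Constant quadratics need no further calls. For the others, we first check the output of Algorithm 2.

Let $T$ be a $J$-certificate, and put $h=c(T)-\min\phi$. Shrinking $C(4)$ toward a lowest point by the factor $h/(4-\min\phi)\ge h/6$ gives a subset of $C(c(T))$. Since $\operatorname{vol}C(4)\ge2^d/d!$, conditions (4) and (5) imply $h\le\epsilon'$. The output is therefore an $\epsilon'$-minimizer, and Proposition 1 turns it into an $\epsilon$-solution.

A pass that ends in Step 1 costs $\mathrm{poly}(s)$ calls. There are at most $K$ such passes.

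In any other pass, Step 2 calls Locate $O(\log J)$ times. It ends with a $(j-1)$-certificate and a failure of $\mathrm{Locate}(j)$. By Lemma 4, the cap of this certificate is not quiet. By Lemma 5, Step 3 finds a surprise. Conditional on the past, the expected cost of the pass is $\mathrm{poly}(s)\log\log\epsilon^{-1}$. By Lemma 2, there are at most $N=O(s^3)$ such passes in total. ∎

### C.2 Proof of Theorem 7

After an invertible affine change of variables, the quadratic is $\frac12\|x\|^2$ up to a constant. Put $\phi=\sigma_{\mathcal X}+\frac12\|\cdot\|^2$.

Call $v\in\mathcal X_\theta$ a *corner* if some $c$ satisfies $\langle c,x-v\rangle\ge\|x-v\|$ for all $x\in\mathcal X_\theta$. Vertices of polytopes are corners. A corner is the unique minimizer for an open ball of linear forms, so each $\mathcal X_\theta$ has countably many corners. They form a semialgebraic set, which is therefore finite.

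Let $V$ be the set of $\theta$ for which all recorded vertices are corners of $\mathcal X_\theta$. Define
$$\mathcal V=\big\{v\ \big|\ \dim\{\theta\in V\mid v\text{ is a corner of }\mathcal X_\theta\}=\dim V\big\}.$$
We record a vertex only when it lies outside $\mathcal V$, so at most $N$ vertices are recorded.

The set of pairs $(\theta,v)$ with $\theta\in V$ and $v$ a corner has finite fibers over $V$. Its dimension is thus at most $\dim V$, and (F2) shows that $\mathcal V$ is finite. Applying (F1) to each coordinate projection, as in Appendix B.2, gives $|\mathcal V|\le2^{\mathrm{poly}(s)}$.

A pass starts with one arbitrary LMO call. It then lists the negatives of the minimum-norm points of $\operatorname{conv}A$, over all nonempty $A\subset\mathcal V$ with $|A|\le n+1$. While the list is nonempty, it queries $\phi$ at a centerpoint $y$, obtains a subgradient $g$, and deletes all $y'$ with $\langle g,y'-y\rangle\ge0$. If an LMO answer lies outside $\mathcal V$, we record it and start a new pass. By (F4), each pass uses $\mathrm{poly}(s)$ calls.

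Consider a pass in which every answer lies in $\mathcal V$. Put $\mathcal X'=\operatorname{conv}(\mathcal V\cap\mathcal X)$ and $\phi'=\sigma_{\mathcal X'}+\frac12\|\cdot\|^2\le\phi$. All values and subgradients observed in the pass are also those of $\phi'$.

By Carathéodory's theorem, the minimizer of $\phi'$ is in the list. When a query at $y$ deletes it,
$$\phi(y)=\phi'(y)\le\min\phi'\le\min\phi.$$
So the best queried point minimizes $\phi$ exactly, and its negative is the required projection. There are at most $N+1$ passes. ∎

### C.3 Proof of Theorem 8

Assumption 1 gives $\kappa^{-1}\nabla^2f(x)\preceq\nabla^2f(y)\preceq\kappa\nabla^2f(x)$ on $\mathcal X$. Hence
$$\langle\nabla f(x)-\nabla f(x_0),u-v\rangle\le2\kappa D^2\qquad(x,u,v\in\mathcal X).$$
Each model therefore varies by at most $W$ on $\mathcal X$. Also, $h_0\le W$.

Write $x=x_k$, and let $x^\star$ solve (1). Let $u$ be an $\epsilon_1$-solution for a model $\Psi$. For $v\in\mathcal X$ and $t=\sqrt{\epsilon_1}$,
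$$\epsilon_1W\ge\Psi(u)-\Psi(u+t(v-u))\ge t\langle\nabla\Psi(u),u-v\rangle-t^2W.$$
Consequently,
$$\max_{v\in\mathcal X}\langle\nabla\Psi(u),u-v\rangle\le\eta:=\epsilon/(2\kappa^2). \tag{9}$$
Suppose that $h_{k+1}>\epsilon$, so that $h_k>\epsilon$ as well.

**Damped step.** The model $\Psi_{1/\kappa}$ majorizes $f$ on $\mathcal X$. Comparing $u$ with $x+\kappa^{-2}(x^\star-x)$ gives
$$f(u)\le f(x)+\kappa^{-2}\Big(\langle\nabla f(x),x^\star-x\rangle+\tfrac1{2\kappa}\|x^\star-x\|_x^2\Big)+\eta\le f(x)-\frac{h_k}{2\kappa^2}.$$

**Full step.** Now let $u$ be the solution for $\Psi_1$, and put $r=\|u-x\|_x$. Taking $v=x$ in (9) gives $\langle\nabla f(x),u-x\rangle\le\eta-r^2$. Thus
$$f(x^\star)\le f\big(x+\kappa^{-1}(u-x)\big)\le f(x)+\frac\eta\kappa-\frac{r^2}{2\kappa},$$
so $r^2\le2\kappa h_k+2\eta\le3\kappa h_k$.

By Assumption 1, the vector $\nabla f(u)-\nabla\Psi_1(u;x)$ has dual norm at most $Lr^{1+\nu}$ with respect to $\|\cdot\|_x$. Strong convexity, (9) and Young's inequality give
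$$f(u)-f(x^\star)\le\langle\nabla f(u),u-x^\star\rangle-\frac{\|u-x^\star\|_x^2}{2\kappa}\le\eta+\frac\kappa2L^2r^{2+2\nu}\le\eta+\frac92\kappa^3L^2h_k^{1+\nu}.$$
Since $\eta<h_{k+1}/2$, this completes the proof of (6).

**Counting.** The linear bound reaches $\max\{\epsilon,\bar h/2\}$ in $O(\kappa^2\log(2W/\bar h))$ steps. After $i$ further steps, the gap is at most $\max\{\epsilon,\bar h\,2^{-(1+\nu)^i}\}$. So $O(K)$ steps suffice. Since $\log\log\epsilon_1^{-1}=O(K)$, Theorem 6 gives the LMO bound. ∎

### C.4 Proof of Theorem 9

Put $\delta=\epsilon^{1/4}$ and $M=\lfloor\frac13\log_{10}\delta^{-1}\rfloor\ge4$. Let $\Theta=\{10^i\delta\mid1\le i\le M\}$, so that every $\theta\in\Theta$ satisfies $\theta^3\le\delta^2$. Let $Y_\theta\subset\mathbb R^2$ be the convex hull of the two parabolic arcs
$$\ell(t)=\Big(-\frac{\delta^2}{t^2},\,1-\frac{2\delta^2}t\Big)\quad(\delta\le t\le\theta/3),\qquad r(t)=\Big(t,\,1+\frac{t^2}2\Big)\quad(3\theta\le t\le1).$$
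Each arc has slope $t$ at parameter $t$. The chord from $\ell(\theta/3)$ to $r(3\theta)$ has a slope $m_\theta$ that is a weighted mean of $2\theta/3$ and $3\theta/2$. The arcs and the chord therefore form the graph of a convex function on $[-1,1]$.

**Each query has at most three answers.** If $c_2\le0$, the LMO can return one of the endpoints $\ell(\delta)$ and $r(1)$, independently of $\theta$. Otherwise, scale the query to $c=(-t,1)$. The LMO returns

- $\ell(\max\{t,\delta\})$ if $t\le\theta/3$;
- $r(\min\{t,1\})$ if $t\ge3\theta$;
- an endpoint of the chord otherwise, with ties broken by a fixed rule.

The intervals $(\theta/3,3\theta)$ are disjoint, so the last case occurs for at most one $\theta$.

**The projection determines $\theta$.** The chord lies on a line $x_2=\beta+m_\theta x_1$ with $\beta\in[0.99,1.01]$. The foot of the perpendicular from the origin is
$$p_\theta=\frac{\beta}{1+m_\theta^2}(-m_\theta,1).$$
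Its first coordinate lies in $[-2\theta,0]$, and $2\theta\le9\delta^2/\theta^2$. Thus $p_\theta$ lies on the chord and is the minimum-norm point of $Y_\theta$. Its norm lies in $[0.9,1.1]$. Distinct values of $\theta$ give slopes $m_\theta$ that differ by at least $50\delta$.

**The family.** For $\boldsymbol\theta\in\Theta^k$, place $Y_{\theta_i}$ in the $i$th coordinate plane of $\mathbb R^{2k}$. Let $\mathcal X_{\boldsymbol\theta}$ be the convex hull of these $k$ sets. Each of its points is a convex combination of at most three points from each arc. Hence it has a description (2) of size $O(k)$.

Its LMO returns the best of the $k$ planar answers. As $\boldsymbol\theta$ varies, each query therefore has at most $3k$ possible answers.

The minimum-norm point of $\mathcal X_{\boldsymbol\theta}$ has blocks $\lambda_ip_{\theta_i}$, where the weights $\lambda_i\propto\|p_{\theta_i}\|^{-2}$ sum to one. In particular, $\lambda_i\ge1/(2k)$. For distinct parameter vectors, the directions of some block differ by an angle whose sine is at least $49\delta$. Their minimum-norm points are thus at distance at least
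$$20\delta/k\ge20\sqrt\epsilon.$$
The objective varies by at most $2$ on each set, so an $\epsilon$-solution is within $2\sqrt\epsilon$ of the minimum-norm point. No output is correct for two members of the family.

A deterministic method with at most $t$ calls has at most $(3k)^t$ possible outputs on this family. Averaging over the random seed and over a uniform $\boldsymbol\theta$ gives $(3k)^t\ge M^k/2$. Therefore
$$t\ge\frac{k\log M}{2\log(3k)}=\Omega\Big(\frac{k}{\log(3k)}\log\log\epsilon^{-1}\Big).\qquad\blacksquare$$
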